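# Artificial Centering Hit-and-Run Samples Every Convex Body in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artificial centering hit-and-run (ACHR) samples a convex body by moving parallel to the segment from the mean of its past points to a random past point. Kaufman and Smith (1998) proposed it as a heuristic for elongated bodies, and it became a standard sampler for metabolic networks. It is not a Markov chain, nothing keeps its directions from degenerating, and it has been open whether it can replace a rounding procedure.

We prove that it can. Let $K\subset\mathbb R^d$ have diameter at most $R$ and contain a ball of radius $r$ around the starting point. With a warm-up of length $\mathrm{poly}(d,\log\frac{R}{r\varepsilon})$, the last iterate of ACHR is within total variation $\varepsilon$ of uniform after $\mathrm{poly}(d,\log\frac Rr,\frac1\varepsilon)$ steps. Ordinary hit-and-run can require a number of steps polynomial in $R/r$, so the adaptation gives an exponential improvement in the aspect ratio.

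## 1 Introduction

This drama has one hero, a random walk that asks its own past for directions. The first act shows why it needs advice, the second introduces the adviser, and the third explains why the advice has been hard to trust.

**Act I: Hit-and-run and the cost of a bad shape.** Hit-and-run (Smith, 1984) draws a uniform direction and moves to a uniform point on the chord of $K$ in that direction. It mixes in time polynomial in $d$ and $R/r$, and long cylinders show that the polynomial dependence on $R/r$ is unavoidable (Lovász, 1999; Lovász and Vempala, 2006). The bounds for coordinate directions also depend polynomially on the aspect ratio (Laddha and Vempala, 2021; Narayanan et al., 2023). The usual remedy is to round the body first, by sampling from a sequence of auxiliary distributions (Kannan et al., 1997).

**Act II: A walk that consults its past.** Kaufman and Smith (1998) suggested a shortcut. The points visited so far should be spread along the long axes of $K$, so one may use the direction
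$$X_a-M_j,\qquad a\sim\mathrm{Unif}\{1,\dots,j\},\qquad M_j=\frac1j\sum_{i\le j}X_i .$$
This needs no annealing, matrix computation or step size. The method and its descendants are widely used in systems biology (Schellenberger et al., 2011; Megchelenbrink et al., 2014). Its support has been experimental, and the lack of guarantees is one reason for the move to explicit rounding in that field (De Martino et al., 2015; Haraldsdóttir et al., 2017). We know of no earlier bound on its mixing time.

**Act III: The limits of adaptive sampling theory.** General theorems on adaptive MCMC assume some uniform mixing of the kernels in use (Roberts and Rosenthal, 2007; Laitinen and Vihola, 2024). For ACHR, this is the property that needs proof. The adaptive Metropolis algorithm enforces it by regularizing the empirical covariance (Haario et al., 2001), and Vihola (2011) ruled out collapse without regularization in dimension one.

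Recent work on the cost of learning a preconditioner uses a separate learning stage (Hird et al., 2026) or a cooling schedule (Hofgard and Lindsey, 2026). Ensemble samplers also take directions from other points, but they are Markov chains with a product invariant law (Gilks et al., 1994; Goodman and Weare, 2010; Tan and Chen, 2026). ACHR has no such law. In principle its memory could steer it into a corner or hold it near a hyperplane.

**Finale.** We show that neither happens for long.

- ACHR mixes on every convex body in time polynomial in $d$, $\log(R/r)$ and $1/\varepsilon$. The guarantee holds for the last iterate, even conditionally on the distant past (Theorem 1).
- However close the walk is to the boundary at time $N$, it returns to a controlled depth within $O(\sqrt N)$ steps with constant probability (Lemma 3). The motion of the center is what makes this true.
- The history rounds the body. After the warm-up, each doubling of time produces many disjoint simplices of past points that approximate $K$ up to a factor polynomial in $d$ (Proposition 8).

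Our exponents are large. The warm-up length, a free parameter of the algorithm, must be polynomial in $d$ and $\log(R/r)$. We do not treat warm-ups of about $d$ points, or implementations that discard part of the history.

## 2 Preliminaries

Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body of diameter at most $R$, and let $\pi$ be the uniform law on $K$. The starting point satisfies $B(X_1,r)\subset K$.

**Algorithm 1 (ACHR with warm-up length $w$).** For $j=1,2,\dots$:

1. If $j<w$, draw $v_j$ uniformly from the unit sphere. Otherwise draw $a_j$ uniformly from $\{1,\dots,j\}$ and set $v_j=X_{a_j}-M_j$.
2. Draw $X_{j+1}$ uniformly from $K\cap(X_j+\mathbb Rv_j)$.

Almost surely no direction vanishes and all points are interior. We call the move from $X_j$ to $X_{j+1}$ *step $j$*, write $\mathcal F_j$ for the history up to $X_j$, and put $U_j=jM_j$. The Euclidean norm is $|\cdot|$ and the norm of $L^2(\pi)$ is $\|\cdot\|$. Averaging over chords parallel to $v$ is an orthogonal projection $\Pi_v$ of $L^2(\pi)$, and we set $\Pi_0=I$.

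## 3 Polynomial mixing without rounding

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\varepsilon\in(0,1/2)$ and $w\ge(2d\log\frac R{r\varepsilon})^C$. For every $n\ge(w/\varepsilon)^C$,*
$$\mathbb E\,\big\|\mathrm{Law}(X_n\mid\mathcal F_{n-\lceil\sqrt n\rceil})-\pi\big\|_{\rm TV}\le\varepsilon .$$
*In particular, $\|\mathrm{Law}(X_n)-\pi\|_{\rm TV}\le\varepsilon$.*

On an elongated body, a warm-up of this length is far too short to mix. It only supplies points in quantitatively general position. The conditional form of the theorem also controls averages along the trajectory.

**Corollary 2.** *In the same setting, for measurable $g:K\to[0,1]$ and $n\ge(w/\varepsilon)^{C+1}$,*
$$\mathbb E\Big(\frac1n\sum_{j\le n}g(X_j)-\pi(g)\Big)^2\le2\varepsilon .$$

**Conventions.** Put $\kappa=R/(r\varepsilon)$. After the warm-up the algorithm is affinely equivariant. Except when analyzing the warm-up, we may therefore assume by John's theorem that
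$$B(0,\tfrac1{2d})\subset K\subset B(0,\tfrac12).$$
The *depth* $\delta(x)=\mathrm{dist}(x,\partial K)$ is concave on $K$. Shrinking $K$ toward the origin gives $\pi(\delta<t)\le2d^2t$. The inclusion $X_1+(K-K)/\kappa\subset K$ is affinely invariant, so $\delta(X_1)\ge1/(d\kappa)$.

We work at time scales $N\in\{w,2w,4w,\dots\}$, with parameters
$$q=d\log(N\kappa),\qquad \eta=(N\kappa)^{-2},\qquad \tau=e^{-q^2},\qquad L=\lceil N/q^4\rceil .$$
Implicit constants are universal and independent of $C$. We take $C$ so large that $N$ exceeds any required constant and every quantity $q^{O(1)}$ below is at most $N^{1/1000}$. By concavity,
$$\delta(M_j)\ge\delta(X_1)/j\ge\eta\qquad(j\le8N).\tag{1}$$

A step from $x$ to $x'$ is *central* if $x'$ is at least an $\eta$ fraction of the chord away from both ends. This has conditional probability $1-2\eta$. For a central step, $x'=\eta x+(1-\eta)y$ with $y\in K$, and
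$$x+p\in K\ \Longrightarrow\ x'+\eta p\in K,\qquad\qquad x'\pm\eta(x'-x)\in K.\tag{2}$$
In particular, $\delta(x')\ge\eta\,\delta(x)$.

A time $j$ is *deep* if $\delta(X_j)\ge\tau$. A *simplex* is a set of $d+1$ affinely independent points of the history. Simplices are *disjoint* if they use disjoint sets of indices. The history is *spread at scale $N$* if $X_1,\dots,X_N$ contain $L$ disjoint simplices of volume at least $\tau\,\mathrm{vol}(K)$.

## 4 Short windows: leaving the boundary and acquiring a density

### 4.1 Corners: escape in $O(\sqrt N)$ steps

**Lemma 3.** *For every $s\in[N,7N]$, conditionally on $\mathcal F_s$, the interval $(s,s+2\lceil\sqrt N\rceil]$ contains a deep time with probability at least $1/66$.*

If the walk hardly moves for $\sqrt N$ steps, it has a constant chance of selecting one of its recent points, and the resulting chord passes close to $M_j$. The harder case is a walk that takes long steps along the boundary. There the motion of the center tilts each tangential direction into the interior, either one step later or one step earlier.

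### 4.2 Feedback through the center: an exponential inequality

The *chain frozen at time $s$* continues from $\mathcal F_s$ as in Algorithm 1, but draws all indices uniformly from $\{1,\dots,s\}$. It still updates the center at every step. For $s\ge N$, it can be coupled with ACHR so that
$$\mathbb P(\text{they differ within }m\text{ steps}\mid\mathcal F_s)\le m^2/N.\tag{3}$$
Statements about the frozen chain are conditional on $\mathcal F_s$. With center $M$, its kernel and Dirichlet form are
$$P_M=\frac1s\sum_{a\le s}\Pi_{X_a-M},\qquad \mathcal E_M(f)=\langle f,(I-P_M)f\rangle=\frac1s\sum_{a\le s}\|f-\Pi_{X_a-M}f\|^2 .$$

**Lemma 4.** *There are $k,T=q^{O(1)}$ such that the following holds. Suppose the history is spread at scale $N$ and $s\in[N,7N]$ is deep. For the chain frozen at $s$, the law of $(X_{s+k+1},U_{s+k+1})$ is the sum of a measure of mass at most $1/N$ and a measure with density at most $e^T$ with respect to $\pi\otimes\mathrm{Leb}$.*

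Updating the running sum preserves $\pi\otimes\mathrm{Leb}$. A related product invariance is used for self-repelling diffusions (Benaïm and Gauthier, 2017). It lets us apply the Feynman–Kac method (Kipnis and Landim, 1999, Appendix 1) despite the feedback.

Call a bounded measurable function $g(x,M)$ *$\Lambda$-balanced* if
$$\int g(x,M)f(x)^2\,\pi(dx)\le\Lambda\|f\|\,\mathcal E_M(f)^{1/2}\qquad\text{for all }M\in K,\ f\in L^2(\pi).$$

**Proposition 5.** *In the setting of Lemma 4, let $J\subset(s+k,8N]$ be an interval of times. Let $\mathcal H$ be a finite collection of sequences $(g_j)_{j\in J}$ of $\Lambda$-balanced functions. For the frozen chain and every $t>0$,*
$$\mathbb P\Big(\max_{\mathcal H}\frac1{|J|}\sum_{j\in J}g_j(X_j,M_j)\ge2t\Big)\le\frac1N+|\mathcal H|\exp\Big(T-\frac{2t^2|J|}{\Lambda^2}\Big).$$

## 5 The history rounds the body

**Lemma 6.** *With probability at least $1-5/(w\kappa^2)$, the history is spread at scale $w$.*

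Let $\beta_0,\dots,\beta_d$ be the barycentric coordinates of a simplex $\Delta$, and put $A=40(d+1)$. A point $x$ is *far from $\Delta$* if $\max_i|\beta_i(x)|>2$. The simplex is *large* if $\max_i|\beta_i|\le A$ on $K$, and *small* otherwise.

**Lemma 7.** *There is $\Lambda=q^{O(1)}$ with the following property. Let $s\in[N,7N]$, and let $\mathcal S$ be a family of at least $L/2$ disjoint simplices among $X_1,\dots,X_s$.*

*(a) If all members of $\mathcal S$ are small, then the following function is $\Lambda$-balanced:*
$$g(x)=\frac18-\frac{d+2}{|\mathcal S|}\,\#\{\Delta\in\mathcal S: x\text{ is far from }\Delta\}.$$

*(b) If all members are large, then every $g$ with $|g|\le1$ and $\int g(x,M)\,\pi(dx)=0$ for all $M$ is $\Lambda$-balanced.*

Part (b) amounts to a polynomial spectral gap for coordinate hit-and-run, as established by Narayanan et al. (2023). We include a short proof. Both parts test against divergences of vector fields that vanish on the boundary. This is the duality behind the classical Nečas and Babuška–Aziz inequalities, which Kook and Vempala (2026) apply to hit-and-run.

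By part (a), the walk keeps finding points far from small simplices. Swapping such a point into a simplex doubles its volume, as in the construction of barycentric spanners (Awerbuch and Kleinberg, 2008), and this can happen only $O(q^2)$ times per simplex. Counting poorly explained points through subsequences is a technique used for the eluder dimension (Russo and Van Roy, 2013) and for unregularized leverage scores (Chen et al., 2026).

Let $\mathcal G_N$ be the event that the history is spread at scale $N$ and that $X_1,\dots,X_{2N}$ contain at least $L/2$ disjoint large simplices.

**Proposition 8.** *Suppose the history is spread at scale $N$. With conditional probability at least $1-\eta$, the event $\mathcal G_N$ holds and the history is spread at scale $2N$.*

Together with Lemma 6, a union bound over the scales gives
$$\mathbb P(\mathcal G)\ge1-\varepsilon/2,\qquad\text{where }\mathcal G=\bigcap_N\mathcal G_N.\tag{4}$$

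## 6 From a rounded history to the last iterate

We first show that, at most times in a window, the walk is nearly uniform and nearly independent of its center.

**Lemma 9.** *Let $n\in[3N,6N)$ and let $m\in[n^{1/200},n^{1/10}]$ be an integer. Let $s$ be the first deep time at or after $n-2m$, and let $J=(n-\lceil m/2\rceil,n]$.*

*(a) $\mathbb P(\mathcal G_N,\ s>n-m)\le n^{-1/4}$.*

*(b) On $\mathcal G_N\cap\{s\le n-m\}$, the chain frozen at $s$ satisfies*
$$\frac1{|J|}\sum_{j\in J}\big\|\mathrm{Law}(X_j,M_j)-\pi\otimes\mathrm{Law}(M_j)\big\|_{\rm TV}\le3m^{-1/3}.$$

Uniformity then persists until time $n$, unless the walk selects a point very close to its center. Put $\zeta=n^{-1/20}$, and let $\Phi_s$ be the largest fraction of $X_1,\dots,X_s$ lying in one ball of radius $\zeta^2$.

**Lemma 10.** *Let $n\ge3w$, $m=\lceil n^{1/200}\rceil$ and $s\le n-m\le j\le n$. Restart the chain frozen at $s$ at time $j$, from $X_j\sim\pi$ and any fixed $M_j=M\in K$. Then*
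$$\|\mathrm{Law}(X_n)-\pi\|_{\rm TV}\le m\Phi_s+n^{-1/30}.$$

Theorem 1 follows by applying Lemma 9 twice. Long windows bound $\Phi_s$, and a short window provides the restart time $j$. The details are in Appendix C.3.

## Appendix A: Proofs from Section 4

### A.1 Proof of Lemma 3

Put $m=\lceil\sqrt N\rceil$, $u_j=X_{j+1}-X_j$ and $v_{j,a}=X_a-M_j$. Define
$$\sigma_l=\eta^{3(d+3-l)}\quad(1\le l\le d+2),\qquad \Gamma=d(\eta\sigma_1)^{-d}.$$
Since $\log(\Gamma/\sigma_1)=O(dq)$, we have $2\tau\le\eta^3\sigma_1/(4(1+\Gamma))$. We use three notions.

- An index $a\le j$ is an *exit at time $j$* if the line $X_j+\mathbb Rv_{j,a}$ contains a point of $K$ of depth at least $2\tau$. Let $E_j$ be the set of exits.
- Step $j$ is *$l$-tame* if $u_j=\Gamma p+e$ with $X_j-p\in K$ and $|e|\le\sigma_l$. A step of length at most $\sigma_l$ is $l$-tame, by taking $p=0$.
- An index $a\le j$ is *marked at time $j$* if, for some $l\le d+1$, step $j-1$ is $l$-tame and one of the points $X_j\pm\sigma_{l+1}v_{j,a}$ lies in $K$. Let $W_j$ be the set of marked indices.

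Both $E_j$ and $W_j$ are $\mathcal F_j$-measurable.

**Step 1: A long step forces a marked selection.** Consider $d+2$ consecutive central steps, and relabel their increments $u_1,\dots,u_{d+2}$. Let $l\le d+1$ be the first index for which $u_l$ is within $\sigma_l$ of the span of its predecessors. It exists because the dimension is $d$.

Write $u_l=\sum_{i<l}c_iu_i+e$, with $e$ orthogonal to that span. The earlier increments have length at most $1$ and Gram–Schmidt lengths at least $\sigma_1$. Cramer's rule gives $|c_i|\le\sigma_1^{-d}$. By (2), the starting point $x$ of step $l$ satisfies $x\pm\eta^du_i\in K$ for $i<l$. Hence $x-\Gamma^{-1}\sum_ic_iu_i\in K$, and step $l$ is $l$-tame.

Now suppose $|u_{d+2}|\ge\sigma_{d+2}$, and take the last $l\le d+1$ for which step $l$ is $l$-tame. Then $|u_{l+1}|\ge\sigma_{l+1}$. Directions have length at most $1$, so the index selected at step $l+1$ is marked.

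**Step 2: Marked indices are exits at neighboring times.** We claim that, if step $j$ is central,
$$W_j\subset E_{j-1}\cup E_j\cup E_{j+1}.\tag{5}$$
By (1), $j\in E_j$. Let $a<j$ be marked at level $l$, and write $\sigma=\sigma_{l+1}$ and $v=v_{j,a}$.

Suppose first that $X_j+\sigma v\in K$. Then $X_{j+1}+\eta\sigma v\in K$ by (2). Also $v_{j+1,a}=v+(M_j-X_{j+1})/(j+1)$. With $\theta=\eta\sigma/(j+1)$,
$$X_{j+1}+\frac{\eta\sigma}{1+\theta}v_{j+1,a}=\frac{(X_{j+1}+\eta\sigma v)+\theta M_j}{1+\theta}.$$
By (1), this point has depth at least $\eta^3\sigma/2$, so $a\in E_{j+1}$.

Suppose instead that $X_j-\sigma v\in K$. Put $\theta=\sigma/j$ and $y=-\sigma v_{j-1,a}/(1+\theta)$. Then
$$X_j+y=\frac{(X_j-\sigma v)+\theta M_{j-1}}{1+\theta}$$
has depth at least $\eta^2\sigma/2$. By tameness, $u_{j-1}=\Gamma p+e$ with $X_{j-1}-p\in K$ and $|e|\le\eta^3\sigma$. Therefore
$$X_{j-1}+\frac y{1+\Gamma}=\frac{(X_j+y-e)+\Gamma(X_{j-1}-p)}{1+\Gamma}$$
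has depth at least $\eta^2\sigma/(4(1+\Gamma))$, so $a\in E_{j-1}$. This proves (5).

**Step 3: Counting exits.** Let
$$H=\sum_{j=s}^{s+2m-1}\frac{|E_j|}j,\qquad H'=\sum_{j=s+1}^{s+2m-2}\frac{|W_j|}j .$$
Assume all $2m$ steps are central, which fails with probability at most $4m\eta$. Then $H'\le4H$ by (5).

Suppose every step in $I=[s+d+1,s+d+m]$ is shorter than $\sigma_{d+2}=\eta^3$. For $a\le j$ in $I$, the point $X_j-v_{j,a}=M_j+X_j-X_a$ then has depth at least $\eta/2$. Thus $a\in E_j$, and $H\ge m^2/(16N)\ge1/16$. If instead some step in $I$ is not that short, Step 1 shows that a marked index is selected.

The conditional probability of a marked selection at time $j$ is $|W_j|/j$. Stopping before these probabilities sum to more than $1/4$ shows that
$$\mathbb P(\text{a marked index is selected and }H'\le1/4)\le1/4 .$$
Consequently $\mathbb P(H\ge1/16)\ge3/4-4m\eta\ge1/2$.

When an exit is selected, concavity gives depth at least $\tau$ on half of the chord. Let $p_*$ be the probability in the lemma. It equals the expected sum of the conditional success probabilities up to the first success. If there is no success, that sum is at least $H/2$. Hence $p_*\ge(1/2-p_*)/32$, which gives $p_*\ge1/66$. ∎

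### A.2 Proof of Lemma 4

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $Q$ is a polynomial of degree at most $b$, $V\subset\mathbb R^k$ is a convex body, and $E\subset V$ has positive volume, then
$$\sup_V|Q|\le\big(4k\,\mathrm{vol}(V)/\mathrm{vol}(E)\big)^b\sup_E|Q|.$$

Let $k=2\lceil q^6\rceil$. Write step $s+i$, for $1\le i\le k$, as
$$X_{s+i+1}=X_{s+i}+\lambda_i(z_i-M_{s+i}).$$
The points $z_i$ are independent uniform selections from $X_1,\dots,X_s$.

**Step 1: The step lengths have a bounded density.** Put $D=\tau\eta^{k+1}$. While the steps from time $s$ are central, the depth stays at least $D$. In that case $M_{s+i}$ is conditionally uniform on a segment of length at least $2D\eta$, so $|z_i-M_{s+i}|<D\eta^2$ has probability at most $\eta$.

Thus, outside an event of probability $3(k+1)\eta$, all depths are at least $D$ and $\lambda\in V=[-\varrho,\varrho]^k$, where $\varrho=(D\eta^2)^{-1}$. At depth $D$, the admissible interval for $\lambda_i$ contains $[-D,D]$. Given $X_{s+1}$ and all the $z_i$, the law of $\lambda$ restricted to this good event therefore has density at most $D^{-k}$.

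**Step 2: The endpoint map has full rank.** Given $X_{s+1}$ and the $z_i$, the map $F(\lambda)=(X_{s+k+1},U_{s+k+1})$ is a polynomial of degree at most one in each variable. At the origin,
$$\partial_iF(0)=\big(z_i-M_i^\circ,\ (k+1-i)(z_i-M_i^\circ)\big)\in\mathbb R^{2d},$$
where $M_i^\circ$ is the value of $M_{s+i}$ at $\lambda=0$. It does not depend on the selections.

We choose $2d$ of these columns greedily, examining consecutive pairs of indices. Let $(\alpha,\beta)$ be a unit vector orthogonal to the columns chosen so far. For one index $i$ of the next pair, $\ell=\alpha+(k+1-i)\beta$ has length at least $1/(5k)$. Otherwise we would have $|\beta|<2/(5k)$ and $|\alpha|<(2k+1)/(5k)$.

Each of the $L$ simplices witnessing spread has volume at least $\tau^2$. Since it lies in $B(0,1/2)$, its width is at least $\tau^2$. It therefore has a vertex $z$ with $|\langle\ell,z-M_i^\circ\rangle|\ge\tau^2/(10k)$. So, with conditional probability at least $L/s\ge1/(7q^4)$, column $i$ is at least this far from the current span, and we choose it.

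There are at least $q^6$ pairs. By Chernoff's bound we obtain $2d$ columns, except with probability $e^{-q^2/56}\le\eta$. Let $Q(\lambda)$ be the corresponding Jacobian minor. It has degree at most $2dk$, and $|Q(0)|\ge(\tau^2/(10k))^{2d}$.

**Step 3: Changing variables.** By the Remez inequality, there is $\gamma\ge e^{-q^{O(1)}}$ such that $\{\lambda\in V:|Q(\lambda)|\le\gamma\}$ has volume at most $\eta D^k$. Discarding this set costs probability at most $\eta$.

Fix the $k-2d$ unchosen coordinates. By Bézout's theorem, each point has at most $(2d)^{2d}$ preimages under $F$ at which $Q\ne0$. The area formula, followed by integration over the unchosen coordinates, bounds the Lebesgue density of the remaining law of $F(\lambda)$ by
$$D^{-k}(2\varrho)^k(2d)^{2d}/\gamma\le e^T,\qquad T=q^{O(1)}.$$
Since $\mathrm{vol}(K)\le1$, this also bounds the density with respect to $\pi\otimes\mathrm{Leb}$. Averaging over $X_{s+1}$ and the selections preserves the bound. The discarded mass is $O(k\eta)\le1/N$. ∎

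### A.3 Proof of Proposition 5

Let $g$ be $\Lambda$-balanced and put $\theta=2t/\Lambda^2$. Since $\Lambda\|f\|\mathcal E_M(f)^{1/2}\le t\|f\|^2+\Lambda^2\mathcal E_M(f)/(4t)$, we have
$$2\theta\int(g-t)f^2\,d\pi\le\mathcal E_M(f).$$
The operator $P_M$ is an average of orthogonal projections, so
$$\|P_Mf\|^2\le\langle f,P_Mf\rangle=\|f\|^2-\mathcal E_M(f)\le\int e^{-2\theta(g-t)}f^2\,d\pi .$$
Thus $h\mapsto P_M(e^{\theta(g-t)}h)$ is a contraction of $L^2(\pi)$ for every $M\in K$.

Start from the bounded density in Lemma 4, whose norm in $L^2(\pi\otimes\mathrm{Leb})$ is at most $e^{T/2}$. Step $j$ acts on densities by applying $P_{u/j}$ in the variable $x$ and then the measure-preserving shear $(x,u)\mapsto(x,u+x)$. For $j\in J$, first multiply by $e^{\theta(g_j(x,u/j)-t)}$. Neither the weighted nor the unweighted steps increase the norm.

The final density is supported on a set of measure at most $(9N)^d$, which is at most $e^T$ after enlarging $T$ if necessary. By Cauchy–Schwarz, its mass is at most $e^T$. That mass is the expectation of $\exp(\theta\sum_{j\in J}(g_j(X_j,M_j)-t))$ over the part of the law with bounded density. Markov's inequality and a union bound over $\mathcal H$ finish the proof. ∎

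## Appendix B: Proofs from Section 5

### B.1 Proof of Lemma 6

Take $N=w$. Use the original coordinates, scaled so that $R=1$ and hence $r\ge1/\kappa$.

The density of $X_2$ at $y$ is $2/(|S^{d-1}|\,\ell\,|y-X_1|^{d-1})$, where $\ell\ge2r$ is the chord length. Discard the event $|X_2-X_1|<\eta r$, which has probability at most $\eta$. The remaining law is at most $(\eta r)^{-d}\pi\le e^{3q}\pi$, and later warm-up steps preserve this bound.

Let $D=e^{-3q}\eta^2$. Since $\pi(\delta<D)\le d\kappa D$, all warm-up points have depth at least $D$, except with further probability $w\eta$.

Fix a hyperplane through a point of depth at least $D$. Except with probability $2\eta$, the next direction has normal component at least $\eta^2$ and the step has length at least $\eta D$. The next point is then at distance at least $\eta^3D$ from the hyperplane.

Apply this successively within disjoint blocks of $d+1$ consecutive points. Every block has volume at least $(\eta^3D)^d/d!=e^{-O(dq)}\ge\tau\,\mathrm{vol}(K)$. There are $\lfloor w/(d+1)\rfloor\ge L$ blocks, and the total failure probability is at most $5w\eta$. Ratios of volumes are affinely invariant, so the lemma follows. ∎

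### B.2 Proof of Lemma 7

Fix $M\in K$ and $\Delta\in\mathcal S$. Choose $d$ vertices $z_1,\dots,z_d$ maximizing $|\det(z_1-M,\dots,z_d-M)|$, and use coordinates with origin $M$ and basis $z_i-M$. By maximality, every vertex lies in $[-1,1]^d$. Hence every point with $\max_i|\beta_i|\le A$ lies in $[-B,B]^d$, where $B=(d+1)A$. Also, $K$ contains the standard simplex, and so it contains the cube $[0,1/d]^d$. Let $c$ be the center of this cube.

Write $\Pi_i=\Pi_{z_i-M}$ and $S=\sum_i\|f-\Pi_if\|$. By disjointness and Cauchy–Schwarz, the average of $S$ over $\Delta\in\mathcal S$ is at most
$$(s/|\mathcal S|)\,\mathcal E_M(f)^{1/2}\le14q^4\,\mathcal E_M(f)^{1/2}.$$
It therefore suffices to prove a bound of $d^{O(1)}\|f\|S$ for each simplex.

Let $b$ be a Lipschitz vector field that vanishes on $\partial K$. Integrating along chords gives $\Pi_i\partial_ib_i=0$. Therefore
$$\int(\operatorname{div}b)f^2\,d\pi=\sum_i\int\partial_ib_i\,\big(f^2-(\Pi_if)^2\big)\,d\pi\le2\max_i\|\partial_ib_i\|_\infty\,\|f\|\,S.\tag{6}$$

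**Small simplices.** Let $K'=K\cap[-B,B]^d$. Since $\Delta$ is small and $K$ is convex, some point of $K$ has $\max_i|\beta_i|=A$. That point belongs to $K'$. Normalizing the barycentric coordinate that is largest in absolute value on $K'$ gives an affine function $\ell$ such that

- $|\ell|\le1$ on $K'$, and $\ell(y_*)=1$ for some $y_*\in K'$;
- $|\ell(x)|\le2/A$ whenever $x$ is not far from $\Delta$.

Let $\delta_0(x)$ be one minus the gauge of $x-c$ with respect to $K'-c$. Define
$$\varphi=\min\{\delta_0,\ \ell+3/A\},\qquad y=\tfrac34y_*+\tfrac14c,\qquad b(x)=\varphi(x)_+\,(y-x).$$
The function $\varphi$ is concave and at most $1$. Its partial derivatives are bounded by $2d$, and $\varphi(y)\ge1/4$. The field $b$ vanishes outside the interior of $K'$, and $|\partial_ib_i|\le4dB+1$.

Almost everywhere on $\{\varphi>0\}$, concavity gives
$$\operatorname{div}b(x)=\langle\nabla\varphi(x),y-x\rangle-d\,\varphi(x)\ge\tfrac14-(d+1)\varphi(x).$$
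Elsewhere the divergence vanishes almost everywhere. If an interior point $x$ of $K$ is not far from $\Delta$, then $0<\varphi(x)\le5/A$. Hence, almost everywhere on $K$,
$$\operatorname{div}b\ge\tfrac18-(d+2)\mathbf 1\{x\text{ is far from }\Delta\}.$$
Inequality (6) and averaging over $\mathcal S$ prove (a).

**Large simplices.** Now $K\subset[-B,B]^d$. Move the origin to $c$ and put $\theta=1/(2d+2)$, so that $(1-\theta)^{-d}\le2$. Let $\xi$ have independent coordinates, each with a smooth density supported in $[-\frac1{2d},\frac1{2d}]$ whose derivative has $L^1$ norm $O(d)$. Define
$$\tilde f(x)=\mathbb E f((1-\theta)x+\theta\xi).$$

For fixed $\xi$, composition with $x\mapsto(1-\theta)x+\theta\xi$ increases norms by a factor of at most $\sqrt2$. Change the coordinates of $\xi$ to zero one at a time. Since $\Pi_if$ does not depend on coordinate $i$, we obtain
$$\|\tilde f-f((1-\theta)\,\cdot)\|\le3S.$$
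In computing $\partial_i\tilde f$, we may likewise replace $f$ by $f-\Pi_if$ and then differentiate the density of $\xi_i$. This gives $\|\partial_i\tilde f\|\le O(d^2)\|f-\Pi_if\|$.

On a convex body, $\|\tilde f-\pi(\tilde f)\|\le\mathrm{diam}(K)\,\|\nabla\tilde f\|$ (Payne and Weinberger, 1960). Hence $h=f-\pi(\tilde f)$ satisfies
$$\int_{(1-\theta)K}h^2\,d\pi\le d^{O(1)}S^2 .$$

To handle the boundary layer, let $\delta_0$ be one minus the gauge of $K$ and take $b(x)=-\delta_0(x)x$. Then
$$\operatorname{div}b=1-(d+1)\delta_0\ge\tfrac12-(d+1)\mathbf 1_{(1-\theta)K}.$$
Applying (6) to $h$ gives $\|h\|^2\le d^{O(1)}(S^2+\|h\|S)$. Thus $\|f-\pi(f)\|\le\|h\|\le d^{O(1)}S$. For $g$ as in (b),
$$\int gf^2\,d\pi=\int g\,(f^2-\pi(f)^2)\,d\pi\le2\|f\|\,\|f-\pi(f)\|\le d^{O(1)}\|f\|S.\qquad∎$$

### B.3 Proof of Proposition 8

We maintain a family of $L$ disjoint simplices, initially those witnessing spread. Divide $(N,2N]$ into $\Omega(\sqrt N)$ cycles of length $3\lceil\sqrt N\rceil$.

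In each cycle, wait at most $2\lceil\sqrt N\rceil$ steps for a deep time $s$. By Lemma 3, one occurs with conditional probability at least $1/66$. Let $J$ consist of the $m=\lfloor\sqrt N/4\rfloor$ times following $s+k$. By (3), freezing at $s$ changes probabilities in this window by at most $1/4$. There are two cases.

**Case 1: At least $L/2$ simplices in the family are small.** Apply Proposition 5 with $t=1/32$ to the function in Lemma 7(a). With conditional probability at least $1/2$, a fraction at least $\vartheta=1/(16(d+2))$ of the pairs $(j,\Delta)$, with $j\in J$ and $\Delta$ small, have $X_j$ far from $\Delta$. Call the cycle successful if this happens.

There are at least $m$ small simplices, so König's theorem gives a matching of at least $\vartheta m$ such pairs. In each matched pair, replace a vertex $i$ with $|\beta_i(X_j)|>2$ by $X_j$. This more than doubles the volume and keeps the family disjoint.

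**Case 2: More than $L/2$ simplices in the family are large.** Put $\omega=1/(64d^2)$. Since $K$ has width at least $1/d$, each hyperplane section has area at most $d^2\mathrm{vol}(K)$. A slab of half-width $2\omega$ therefore has $\pi$-measure at most $1/16$. A net of normals and offsets gives $e^{O(q)}$ such slabs, with the property that the part of $K$ in any slab of half-width $\omega$ lies in one of them.

Apply Lemma 7(b) and Proposition 5 to their centered indicators, with $t=1/8$. With conditional probability at least $1/2$, every slab of half-width $\omega$ misses at least $m/2$ points of the window. Call the cycle successful if this happens.

We can then choose unused points greedily, each at distance more than $\omega$ from the affine hull of the earlier vertices of its simplex. This produces $\lfloor m/(2d+2)\rfloor$ disjoint simplices of volume at least $\omega^d/d!\ge\tau$.

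**Finalizing the proof.** Every cycle succeeds with conditional probability at least $1/132$. By Chernoff's bound, $\Omega(\sqrt N)$ cycles succeed, except with probability $e^{-\Omega(\sqrt N)}\le\eta$.

Each simplex can double at most $2q^2$ times. The number of successes in Case 1 is therefore at most $2Lq^2/(\vartheta m)=O(\sqrt N/q)$. This leaves $\Omega(\sqrt N)$ successes in Case 2, so in particular $\mathcal G_N$ holds. These cycles produce $\Omega(N/d)$ disjoint simplices of volume at least $\tau$, which is more than spread at scale $2N$ requires. ∎

## Appendix C: Proofs from Sections 6 and 3

### C.1 Proof of Lemma 9

(a) Let $I\subset[2N,6N]$ consist of the $\lceil\sqrt n\log^2n\rceil$ times preceding $n-2m$. Repeated use of Lemma 3 shows that $I$ contains a deep time, except with probability $1/n$. If $s>n-m$, the last deep time in $I$ is followed by $m$ times that are not deep.

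Fix $s'\in I$, and suppose that $\mathcal G_N$ holds and $s'$ is deep. The function $\mathbf 1\{\delta<\tau\}-\pi(\delta<\tau)$ is at least $1/2$ wherever $\delta<\tau$. By Lemma 7(b), Proposition 5 and (3), the next $m$ times contain no deep time with conditional probability at most $(m^2+2)/N$. A union bound over $s'$ gives a total of $O(n^{-3/10}\log^2n)\le n^{-1/4}$.

(b) For $j\in J$, choose a set $A_j\subset K\times K$ on which $\mathrm{Law}(X_j,M_j)$ exceeds $\pi\otimes\mathrm{Law}(M_j)$ by their total variation distance. Put
$$g_j(x,M)=\mathbf 1_{A_j}(x,M)-\int\mathbf 1_{A_j}(y,M)\,\pi(dy).$$
These functions are $\Lambda$-balanced by Lemma 7(b), and $\mathbb Eg_j(X_j,M_j)$ equals that distance. Proposition 5 with $t=m^{-1/3}$ bounds the expectation of their average by $2t+2/N\le3t$. ∎

### C.2 Proof of Lemma 10

Let $h=n-j\le m$. Except with probability $m\Phi_s$, the selected points $z_1,\dots,z_h$ all satisfy $|z_i-M|\ge\zeta^2$. Condition on such selections.

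Compare the frozen chain with the walk
$$Y_0\sim\pi,\qquad Y_i=Y_{i-1}+\lambda_i(z_i-M),$$
where $Y_i$ is uniform on its chord. This walk has fixed directions, so every $Y_i$ has law $\pi$. The set $\Omega$ of pairs $(Y_0,\lambda)$ for which all depths are at least $\zeta$ has probability at least $1-2d^2(m+1)\zeta$. On $\Omega$ we have $|\lambda_i|\le\zeta^{-2}$.

**Step 1: Matching endpoints.** Fix $(Y_0,\lambda)\in\Omega$. Run the recursion of the frozen chain with the same $\lambda$, from a point $x_0$ with $|x_0|\le1$ and from $\mu_0=M$:
$$x_i=x_{i-1}+\lambda_i(z_i-\mu_{i-1}),\qquad \mu_i=\mu_{i-1}+\frac{x_i-\mu_{i-1}}{j+i}.$$
Put $\rho=10m^2/(n\zeta^2)=O(n^{-0.89})$. Induction gives
$$|\mu_i-M|\le10i/n,\qquad |x_i-x_0-(Y_i-Y_0)|\le i\rho/m .$$

The map $x_0\mapsto x_h$ is affine, and its linear part is a scalar $\alpha=\alpha(\lambda)$. Comparing opposite unit vectors gives $|\alpha-1|\le\rho$. Hence there is a unique $x_0$ for which $x_h=Y_h$. It satisfies $|x_0-Y_0|\le2\rho$, so $|x_i-Y_i|\le3\rho$ and all $x_i$ lie in $K$. The map $(Y_0,\lambda)\mapsto(x_0,\lambda)$ is injective, with Jacobian $\alpha^{-d}$.

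**Step 2: Comparing densities.** Let $I(x,v)=\{t:x+tv\in K\}$. If $t\in I(x_{i-1},z_i-\mu_{i-1})$, then $|t|\le2\zeta^{-2}$, and $Y_{i-1}+t(z_i-M)$ is within $5\rho$ of $K$. Since $Y_{i-1}$ has depth at least $\zeta$, convexity gives
$$t/(1+5\rho/\zeta)\in I(Y_{i-1},z_i-M).$$

For either chain, the joint density of the starting point and $\lambda$ is $1/\mathrm{vol}(K)$ times the product of the reciprocal lengths of these intervals. Changing variables shows that, for every measurable $E$,
$$\mathbb P(X_n\in E)\ge(1+\rho)^{-d}(1+5\rho/\zeta)^{-m}\,\mathbb P(Y_h\in E,\ \Omega).$$
The conditional total variation distance is therefore $O(d\rho+m\rho/\zeta+md^2\zeta)\le n^{-1/30}$. ∎

### C.3 Proof of Theorem 1

**Step 1: The history has no heavy cluster.** We have $\sqrt n\ge3w$. Working downward from $n$, cover $(\sqrt n,n]$ by disjoint intervals $J$ as in Lemma 9. For an interval with right endpoint $n'\ge\sqrt n$, use $m=\lfloor(n')^{1/10}\rfloor$. Lemma 9, (3) and the bound $\pi(\delta<\zeta)\le2d^2\zeta$ give
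$$\frac1n\sum_{j\le n}\mathbb P(\mathcal G,\ \delta(X_j)<\zeta)=O(n^{-1/60}).$$

Let $a<j$. If $\delta(X_{j-1})\ge\zeta$, the next chord has length at least $2\zeta$, so $|X_j-X_a|\le2\zeta^2$ has conditional probability at most $2\zeta$. The quantity $\Phi_n^2$ is at most the fraction of ordered pairs of points within distance $2\zeta^2$. Hence $\mathbb E[\mathbf 1_{\mathcal G}\Phi_n^2]=O(n^{-1/60})$, and
$$\mathbb E[\mathbf 1_{\mathcal G}\Phi_n]=O(n^{-1/120}).$$

**Step 2: The last iterate.** Apply Lemma 9 at time $n$ with $m=\lceil n^{1/200}\rceil$. On $\mathcal G_N\cap\{s\le n-m\}$, there is a time $j\in J$ at which the frozen law of $(X_j,M_j)$ is within $3m^{-1/3}$ of $\pi\otimes\mathrm{Law}(M_j)$. This pair is a Markov chain under freezing. Lemma 10 and (3) therefore give
$$\|\mathrm{Law}(X_n\mid\mathcal F_s)-\pi\|_{\rm TV}\le\frac{4m^2}N+3m^{-1/3}+m\Phi_s+n^{-1/30}.$$

Here $\Phi_s\le2\Phi_n$. Put $s_*=\min\{s,n-m\}$. Taking expectations and using (4), Lemma 9(a) and Step 1,
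$$\mathbb E\|\mathrm{Law}(X_n\mid\mathcal F_{s_*})-\pi\|_{\rm TV}\le\varepsilon/2+O(n^{-1/600})\le\varepsilon .$$
The stopping time $s_*$ is at least $n-\lceil\sqrt n\rceil$, so the theorem follows from the convexity of total variation. ∎

### C.4 Proof of Corollary 2

Let $\bar g=g-\pi(g)$ and $n_0=(w/\varepsilon)^C$. If $j\ge n_0$ and $i\le j-\lceil\sqrt j\rceil$, Theorem 1 gives $|\mathbb E\,\bar g(X_i)\bar g(X_j)|\le\varepsilon$. The same holds with $i$ and $j$ exchanged. The remaining pairs form a fraction at most $(n_0/n)^2+5/\sqrt n\le\varepsilon$ of all pairs, and each contributes at most $1$. ∎
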